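# Polynomial Stability Bounds and $\mathcal{VU}$-Decomposition at Global Minimizers of Randomly Perturbed Nonconvex Composite and Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex programs $\min h(G(x))$ are studied, where $h$ is an arbitrary Lipschitz convex function, $G$ is $C^2$ with bounded second derivative, and $h\circ G$ grows at least quadratically at infinity. A Gaussian affine map of size $\sigma$ is added to $G$, and a Gaussian linear term is added to the objective. Let $N$ bound the dimensions, the size of the data and $1/\sigma$. With probability at least $1-1/N$, the global minimizer and its multipliers are Lipschitz stable with constant $N^{O(1)}$, up to an additive error $N^{O(1)}2^{-N}$. Moreover, an augmented Lagrangian with parameter $N^{O(1)}$ has an exponentially small duality gap. No constraint qualification or facial structure is assumed.

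Through an exact penalty, the result extends to coercive constraints over any closed convex cone containing a unit ball with center of norm at most $N$, whenever the perturbed program is feasible. For second-order cone and semidefinite programs of this kind, nondegeneracy, strict complementarity and quadratic growth hold at the global solution with margins $N^{-O(1)}$ and no additive error.

## 1. Introduction

We are concerned with the nonconvex composite program

$$\min_{x\in\mathbb R^n}\ h(G(x)) \tag{1}$$

and with its constrained counterpart

$$\min\ h_0(G_0(x))\quad\text{s.t.}\quad G_1(x)\in-\mathcal K. \tag{2}$$

Here $h,h_0$ are convex, $G,G_0,G_1$ are of class $C^2$, and $\mathcal K$ is a closed convex cone.

Lu, Wang, Pang and Li [1] carried the $\mathcal{VU}$-theory of [2, 3] over to nonconvex programs with inequality constraints by means of an exact penalty function. Their superlinear convergence theorem needs independent active gradients, a zero subgradient in the relative interior of the subdifferential, and a positive definite $\mathcal U$-Hessian. Most fast local methods rest on hypotheses of this type.

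The usual justification is that such hypotheses are generic. This is known for nonlinear programs [4], semidefinite programs [5, 6] and semialgebraic composite programs [7], and the relative interior condition is generic for lower-$C^2$ functions [8]. But these results do not exclude margins that are exponentially small in the dimension.

Smoothed analysis gives quantitative answers for linear programs [9] and binary programs [10]. Smoothed iteration bounds for convex or gradient dominated functions appear in [11]. For polynomial systems, the tube estimates of [12] involve the degree of a discriminant, which is exponential in $n$. We know of no published polynomial bound for nonconvex semidefinite programs or for a general convex outer function.

This paper proves such bounds. Under the boundedness and coercivity conditions of Assumptions 1 and 2, and after a Gaussian affine perturbation of the data, the following hold with high probability.

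* For every Lipschitz convex $h$, the value function of (1) lies between two paraboloids of polynomial curvature, and the primal-dual solution has a polynomial condition number. Both statements hold up to an exponentially small error (Theorem 7). The function $h$ need not be semialgebraic or have an active manifold.
* For a general cone with interior, such as an exponential or copositive cone, either the perturbed program (2) is infeasible, or a penalty with a polynomial parameter is exact and satisfies the same estimates (Theorem 10).
* If $\mathcal K$ is a symmetric cone, $h_0$ is a maximum eigenvalue and the perturbed program is feasible, then the hypotheses of the $\mathcal{VU}$-theory hold with inverse polynomial margins (Theorem 11).

The results concern global minimizers. Other local minimizers and exact nonlinear equality constraints are not covered, and we do not claim that a global minimizer can be found in polynomial time.

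The main obstacle is that a nonconvex program can have exponentially many stationary points, which defeats a union bound. We instead vary only three entries of the data at a time. This shows that a flat direction and a poorly determined multiplier rarely occur together. Without flat directions, the solution depends almost linearly on the right-hand side. The value function is then nearly convex, and a monotonicity argument controls the multiplier.

The paper proceeds as follows. Section 2 treats (1). Section 3 passes to (2) and obtains the $\mathcal{VU}$-decomposition. Section 4 applies the estimates to the method of multipliers. The last section returns to the second-order cone program of [1].

## 2. The Second-Order Results

### 2.1. The Perturbed Program and Quadratic Growth

Norms are Euclidean, and $\|D^2G(x)\|\le L$ means that $\|D^2G(x)[d,d]\|\le L\|d\|^2$ for all $d$.

**Assumption 1.** For some $L\ge1$, the function $h:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, the map $G:\mathbb R^n\to\mathbb R^m$ is $C^2$, and for all $x$,

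$$\|DG(0)\|\le L,\qquad \|D^2G(x)\|\le L,\qquad h(G(x))\ge h(G(0))+\|x\|^2-L.$$

Let $\theta=(v,A,b)\in\mathbb R^n\times\mathbb R^{m\times n}\times\mathbb R^m$ have independent centered Gaussian entries of variance $\sigma^2$, where $0<\sigma\le1$. Put

$$\Phi(x)=G(x)+Ax+b,\quad F(x,u)=\langle v,x\rangle+h(\Phi(x)+u),\quad V(u)=\min_xF(x,u). \tag{3}$$

The perturbed program is to minimize $F(x):=F(x,0)$, and its value is $\bar V:=V(0)$. A prime marks the corresponding object for another parameter $\theta'$.

Fix an integer $N\ge\max\{2,n,m,L,1/\sigma\}$ and set

$$R=N^6,\qquad \eta=2^{-N},\qquad \ell=L^2.$$

The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le N^Cb$. Markov's inequality gives $\mathbb P(\|\theta\|>R-1)\le1/(8N)$. For $0\le\mu\le1/2$ we have

$$F(x)-\mu\|x\|^2-F(0)\ge\tfrac12\|x\|^2-L-2L\|\theta\|(1+\|x\|).$$

So $F-\mu\|\cdot\|^2$ has minimizers, and their norms are $\lesssim1$ when $\|\theta\|\le R$.

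Since $h$ is a supremum of affine functions with slopes of norm at most $L$, the function $F(x,u)+\frac\ell2\|x\|^2$ is jointly convex.

A *multiplier* at a minimizer $\bar x$ is a vector $\bar\lambda\in\partial h(\Phi(\bar x))$ with $v+D\Phi(\bar x)^*\bar\lambda=0$. One exists by the chain rule. The subgradient inequality and Taylor's formula give

$$F(x,u)\ge\bar V+\langle\bar\lambda,u\rangle-\tfrac\ell2\|x-\bar x\|^2\quad\text{for all }x,u. \tag{4}$$

**Lemma 1.** *Let $S\subset\{\|\theta\|\le R\}$ be a Borel set. Let $T$ be an injective Borel map on $S$ that changes only $v$, and by at most $\delta\le1$. Suppose that, for each fixed $(A,b)$, the map $T$ multiplies the Lebesgue measure of Borel sets by at least $1-\delta$. Then $\mathbb P(T(S))\ge\mathbb P(S)-N^C\delta$.*

*Proof.* The Gaussian density at $T\theta$ is at least $1-2R\delta/\sigma^2$ times the density at $\theta$. Integrate in $v$ and then in $(A,b)$. ∎

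The next lemma quantifies the contact point argument behind Jensen's lemma [13, Lemma A.3].

**Lemma 2.** *There is $\mu=N^{-C}\le1/2$ with the following property. Let $\mathcal G$ be the set of $\theta$ such that $\|\theta\|\le R$ and $F$ has a minimizer $\bar x$ with*

$$F(x)\ge\bar V+\mu\|x-\bar x\|^2\quad\text{for all }x. \tag{5}$$

*Then $\mathbb P(\mathcal G)\ge1-1/(2N)$.*

*Proof.* Fix $(A,b)$. The minimum value of $F-\mu\|\cdot\|^2$ is concave in $v$, so the minimizer $x_0(v)$ is unique for almost every $v$. Put $T(v)=v-2\mu x_0(v)$. Expanding the square shows that (5) holds at the parameter $(T(v),A,b)$, with $\bar x=x_0(v)$.

Adding two optimality inequalities gives $\langle x_0(v)-x_0(v'),v-v'\rangle\le0$. Hence $\|T(v)-T(v')\|\ge\|v-v'\|$, so $T$ is injective and does not decrease Lebesgue measure. On $\{\|\theta\|\le R-1\}$ its displacement is $\lesssim\mu$. Lemma 1 now gives the claim for a sufficiently small $\mu=N^{-C}$. ∎

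The set $\mathcal G$ is compact, and $\bar x$ is continuous on it. The quantities introduced next are continuous or upper semicontinuous there, so the events defined from them are Borel.

### 2.2. The Convexified Value Function and Its Properties

Fix $\theta\in\mathcal G$ and a multiplier $\bar\lambda$. As in the redistributed bundle method [14], we convexify by adding a quadratic centered at the point of interest.

**Definition 3.** Let

$$W(u)=\min_x\{F(x,u)+\ell\|x-\bar x\|^2\}, \tag{6}$$

and let $\bar x+d(u)$ be the unique minimizer. For $E,t\ge0$ define

$$\begin{aligned}
M(E)&=\{\lambda: W(u)\ge\bar V+\langle\lambda,u\rangle-E\ \text{ for all }u\},\\
r(E)&=\max\{\|d\|:F(\bar x+d)+\ell\|d\|^2\le\bar V+E\},\\
\omega(t)&=\max_{\|u\|\le t}\{W(u)+W(-u)-2\bar V\}.
\end{aligned} \tag{7}$$

The function $W$ is convex and $L$-Lipschitz, with $W(0)=\bar V$ and $V\le W$. The set $M(E)$ consists of approximate multipliers, and $r(E)$ measures the longest nearly flat direction.

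Write

$$J_s(d,u)=F(\bar x+d,u)-\bar V-\langle\bar\lambda,u\rangle+s\|d\|^2,\qquad \widetilde W(u)=J_\ell(d(u),u).$$

Both $J_{\ell/2}$ and $J_\ell$ are convex, and they are nonnegative by (4). Consequently,

$$\begin{gathered}
0\le\widetilde W(u)\le\omega(\|u\|)\le2L\|u\|,\qquad \ell\|d(u)\|^2\le2\omega(\|u\|),\\
\ell\,r(E)^2\le E,\qquad r(cE)\le c\,r(E)\quad(c\ge1).
\end{gathered} \tag{8}$$

**Lemma 4.** *Let $\theta\in\mathcal G$ and $\chi=4\ell/\mu$. For all $t>0$, $E\ge0$, $d$ and $u$, the following hold:*

*(i) $\operatorname{diam}M(\omega(2t))\ge\omega(t)/t$ and $\operatorname{diam}M(E)\le(2E+\omega(t))/t$;*

*(ii) $\|2d(u)-d(2u)\|\le5\,r(\omega(2\|u\|))$;*

*(iii) $J_0(d,u)\ge\frac\mu2\|d\|^2-\omega(\chi\|u\|)$;*

*(iv) every minimizer $x$ of $F(\cdot,u)$ satisfies $\|x-\bar x\|\lesssim r(\omega(\chi\|u\|))+\|d(-\chi u)\|$.*

*Proof.* (i) Let $u$ attain $\omega(t)$, and take $\lambda^\pm\in\partial W(\pm u)$. Then $\langle\lambda^+-\lambda^-,u\rangle\ge\omega(t)$. The linearization error of $\lambda^+$ at $0$ is

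$$W(0)-W(u)+\langle\lambda^+,u\rangle\le W(0)-2W(u)+W(2u)\le\widetilde W(2u)\le\omega(2t).$$

The same bound holds for $\lambda^-$. Thus $\lambda^\pm\in M(\omega(2t))$, which proves the first inequality. For the second, given $\lambda,\lambda'\in M(E)$, add their defining inequalities at $u$ and $-u$, where $u$ has length $t$ and the direction of $\lambda-\lambda'$.

(ii) By convexity, $J_\ell(\cdot,0)$ is at most $\omega(2\|u\|)$ at each of the points

$$\tfrac13\bigl(2d(u)+d(-2u)\bigr),\qquad \tfrac12\bigl(d(2u)+d(-2u)\bigr).$$

Both therefore have norm at most $r(\omega(2\|u\|))$. Subtract twice the second from three times the first.

(iii) Put $\alpha=1/(\chi+1)$, $\omega_*=\omega(\chi\|u\|)$, $d_*=d(-\chi u)$ and $z=(1-\alpha)d+\alpha d_*$. Then

$$(z,0)=(1-\alpha)(d,u)+\alpha(d_*,-\chi u).$$

By (5) and convexity,

$$(\mu+\tfrac\ell2)\|z\|^2\le J_{\ell/2}(z,0)\le(1-\alpha)J_{\ell/2}(d,u)+\alpha\omega_*.$$

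Moreover $\|z\|^2\ge(1-\alpha)(1-2\alpha)\|d\|^2-\alpha\|d_*\|^2$. Using $\mu+\ell/2\le\ell$ and $\ell\|d_*\|^2\le2\omega_*$, we obtain

$$J_0(d,u)\ge(\mu-2\alpha\ell)\|d\|^2-3\omega_*/\chi.$$

Since $2\alpha\ell\le\mu/2$ and $\chi\ge8$, this proves (iii).

(iv) Keep this notation, with $d=x-\bar x$. We have $J_0(d,u)\le\widetilde W(u)\le\omega_*$, so (iii) gives $\|d\|^2\le4\omega_*/\mu$. Hence $J_\ell(d,u)\le(\chi+1)\omega_*$, and by convexity $J_\ell(z,0)\le(\chi+1)\omega_*$. It follows from (8) that $\|z\|\le(\chi+1)r(\omega_*)$. Finally, $d=(z-\alpha d_*)/(1-\alpha)$. ∎

### 2.3. Stability of the Primal-Dual Solution

The following lemma is the central estimate. It is the only place where the randomness of $A$ is needed.

**Lemma 5.** *For $E,\varepsilon>0$ and $0<a\le2$,*

$$\mathbb P\bigl(\theta\in\mathcal G,\ r(E)\ge a,\ \operatorname{diam}M(E)\ge\varepsilon\bigr)\lesssim\frac{E^2}{a^3\varepsilon}. \tag{9}$$

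*Proof.* By (8) we may assume $a^2\le E$. Put $\delta=a/(3\sqrt n)$. For $\theta$ in the event, there is a segment of length $a$, starting at $\bar x$, on which $F\le\bar V+E$. We can therefore choose indices $i,j$ and a number $\xi\in\delta\mathbb Z$ such that:

* the coordinate $x_i$ takes every value in $[\xi-\delta,\xi+\delta]$ on this segment;
* there are $\lambda^0,\lambda^1\in M(E)$ with $|\lambda^0_j-\lambda^1_j|\ge\varepsilon/\sqrt m$.

As $|\xi|\lesssim1$, the event is covered by $\lesssim1/a$ classes indexed by $(i,j,\xi)$.

Fix a class. Foliate the parameter space by the parallel planes on which

$$v'=v+pe_i,\qquad \Phi'(x)=\Phi(x)+q(x_i-\xi)e_j,\qquad (p,q)\in\mathbb R^2.$$

Let $\theta,\theta'$ belong to the class and to the same plane. Put

$$F^\circ(x)=F'(x)-p\xi=F\bigl(x,q(x_i-\xi)e_j\bigr)+p(x_i-\xi).$$

The functions $F^\circ$ and $F$ agree on the hyperplane $x_i=\xi$. The segment of $\theta$ meets this hyperplane, so $\min F^\circ\le\bar V+E$. Hence $F^\circ\le\bar V+2E$ on the segment of $\theta'$.

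Let $z$ and $z_\pm$ be the points of the latter segment with $i$th coordinates $\xi$ and $\xi\pm\delta$. Then $F(z)\le\bar V+2E$, so (5) gives $\|z-\bar x\|^2\le2E/\mu$. Since $\|z_\pm-z\|^2\le E$, we get $\|z_\pm-\bar x\|^2\le5E/\mu$. For each $\lambda$ in the set $M(E)$ of $\theta$, definitions (6) and (7) now yield

$$\bar V+2E\ge F^\circ(z_\pm)\ge\bar V\pm\delta(p+q\lambda_j)-E-5\ell E/\mu.$$

Thus $|p+q\lambda_j|\lesssim E/a$.

Keep $\theta$ fixed and apply this to $\lambda^0$ and $\lambda^1$. All members of the class on this plane have their coordinates $(p,q)$ in one parallelogram of area $\lesssim E^2/(a^2\varepsilon)$. The conditional density of $(p,q)$ on the plane is at most $\sqrt{1+\xi^2}/(2\pi\sigma^2)\lesssim1$. So the class has probability $\lesssim E^2/(a^2\varepsilon)$. Summing over the classes proves (9). ∎

**Proposition 6.** *There is a Borel set $\mathcal H\subset\mathcal G$ with $\mathbb P(\mathcal H)\ge1-1/N$ on which, for all $t,E\ge0$,*

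$$\omega(t)\lesssim t^2+\eta^2,\qquad \operatorname{diam}M(E)\lesssim\sqrt E+\eta. \tag{10}$$

*Proof.* Let $k\ge2L$ be a number to be chosen at the end. Until then, the constants in $\lesssim$ do not depend on $k$. Put $\mathcal D=\{1,\frac12,\dots,2^{-N}\}$.

*Step 1: flat directions.* For $\tau\in\mathcal D$, let $\mathcal T_\tau$ be the set of $\theta\in\mathcal G$ with

$$\omega(2\tau)\le4k^{12}\tau^2\qquad\text{and}\qquad r(\omega(\tau))>k^5\tau.$$

On this set, (8) gives $k^5\tau\le2$ and $\omega(\tau)\ge k^{10}\tau^2$. Take $E=4k^{12}\tau^2$. Then $r(E)\ge k^5\tau$, and Lemma 4(i) gives $\operatorname{diam}M(E)\ge k^{10}\tau$. By Lemma 5,

$$\mathbb P(\mathcal T_\tau)\lesssim\frac{k^{24}\tau^4}{k^{15}\tau^3\cdot k^{10}\tau}=\frac1k.$$

*Step 2: near convexity above the first bad scale.* For $t\in\mathcal D$, let $\mathcal B_t$ be the set of $\theta\in\mathcal G\setminus\bigcup_\tau\mathcal T_\tau$ for which $t$ is the largest element of $\mathcal D$ with $\omega(t)>k^{12}t^2$. Fix $\theta\in\mathcal B_t$.

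For $\tau\in\mathcal D$ with $\tau\ge t$ we have $\omega(2\tau)\le4k^{12}\tau^2$, by the maximality of $t$ or, for $\tau=1$, by (8). Since $\theta\notin\mathcal T_\tau$, this implies $r(\omega(\tau))\le k^5\tau$. For $\tau>1$ the last inequality follows directly from (8). By monotonicity,

$$r(\omega(s))\le2k^5s\quad\text{for all }s\ge t. \tag{11}$$

Lemma 4(ii) then gives, for $\|u\|\ge t$,

$$\frac{\|d(u)\|}{\|u\|}\le\frac{\|d(2u)\|}{\|2u\|}+10k^5.$$

After at most $N$ doublings the argument has norm at least $1$, and then the ratio is at most $2$ by (8). Hence $\|d(u)\|\lesssim k^5\|u\|$ for $\|u\|\ge t$.

By Lemma 4(iv) and (11), every minimizer $x$ of $F(\cdot,u)$ now satisfies $\|x-\bar x\|\lesssim k^5\|u\|$. Inserting such a minimizer in (6), we obtain

$$V(u)\ge W(u)-\Gamma\|u\|^2\quad(\|u\|\ge t),\qquad \Gamma=N^Ck^{10}. \tag{12}$$

*Step 3: counting along a line.* Put $s=\sqrt m\,t$. The ball of radius $t$ lies in the convex hull of the points $\pm se_j$. So for every $\theta\in\mathcal B_t$ there is $j$ such that the slopes

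$$p^+(\theta)=\frac{W(se_j)-\bar V}{s},\qquad p^-(\theta)=\frac{\bar V-W(-se_j)}{s}$$

satisfy $p^+-p^->k^{12}s/m$. Call the corresponding subset $\mathcal B_{t,j}$.

Suppose that $\theta,\theta'\in\mathcal B_{t,j}$ differ only in $b_j$, with $\beta=b_j'-b_j\ge s$. Then $\bar V'=V(\beta e_j)$ and $\bar V=V'(-\beta e_j)$. By (12) and the convexity of $W$ and $W'$,

$$\bar V'-\bar V\ge p^+(\theta)\beta-\Gamma\beta^2,\qquad \bar V-\bar V'\ge-p^-(\theta')\beta-\Gamma\beta^2.$$

Therefore $p^+(\theta)-p^-(\theta')\le2\Gamma\beta$.

Consider $I$ points of $\mathcal B_{t,j}$ on one such line, mutually at least $s$ apart, and sum the last inequality over consecutive pairs. As $|p^\pm|\le L$ and $|b_j|\le R$, this gives

$$I\,k^{12}s/m\le2L+4\Gamma R.$$

Intervals of length $2s$ around a maximal family of this kind cover the trace of $\mathcal B_{t,j}$ on the line. That trace thus has length $\lesssim k^{-2}$, and $\mathbb P(\mathcal B_{t,j})\lesssim k^{-2}$.

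*Step 4: conclusion.* The union of all the sets $\mathcal T_\tau$ and $\mathcal B_t$ has probability $\lesssim1/k$. Choose $k=N^C$ so that this probability is at most $1/(2N)$, and let $\mathcal H$ be the rest of $\mathcal G$.

On $\mathcal H$ we have $\omega(t)\le k^{12}t^2$ for $t\in\mathcal D$, and also for $t\ge1$ by (8). Hence $\omega(t)\le4k^{12}(t^2+\eta^2)$ for all $t$. The bound on the diameter follows from Lemma 4(i) with $t=\sqrt E+\eta$. ∎

**Theorem 7.** *Suppose that Assumption 1 holds. There is $Q=N^C$ such that, with probability at least $1-1/N$, the function $F$ has a unique minimizer $\bar x$ and the following hold for every multiplier $\bar\lambda$ at $\bar x$, with $\eta=2^{-N}$.*

*(i) $F(x)\ge\bar V+Q^{-1}\|x-\bar x\|^2$ for all $x$.*

*(ii) For all $x$ and $u$,*

$$\begin{aligned}
F(x,u)&\ge\bar V+\langle\bar\lambda,u\rangle+Q^{-1}\|x-\bar x\|^2-Q(\|u\|^2+\eta^2),\\
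V(u)&\le\bar V+\langle\bar\lambda,u\rangle+Q(\|u\|^2+\eta^2).
\end{aligned} \tag{13}$$

*(iii) For every parameter $\theta'$, every global minimizer $x'$ of $F'$ and every multiplier $\lambda'$ at $x'$,*

$$\|x'-\bar x\|+\|\lambda'-\bar\lambda\|\le Q(\|\theta'-\theta\|+\eta). \tag{14}$$

*Proof.* Let $\theta\in\mathcal H$. Item (i) is (5). Item (ii) follows from Lemma 4(iii), the inequality $V\le W$, (8) and (10).

For (iii), put

$$t=\|\theta'-\theta\|+\eta,\qquad \bar u=\Phi'(\bar x)-\Phi(\bar x),\qquad c_0=\langle v'-v,\bar x\rangle.$$

Then $\|\bar u\|\lesssim t$, and

$$|F'(x,u)-c_0-F(x,u+\bar u)|\le2Lt\|x-\bar x\|. \tag{15}$$

Let $c_1=c_0+\bar V+\langle\bar\lambda,\bar u\rangle$. By (8) and (10), $\|d(\bar u)\|\lesssim t$. Evaluating $F'$ at $\bar x+d(\bar u)$ therefore gives $\bar V'\le c_1+N^Ct^2$. On the other hand, (13) and (15) give

$$\bar V'=F'(x')\ge c_1+Q^{-1}\|x'-\bar x\|^2-2Lt\|x'-\bar x\|-N^Ct^2.$$

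Hence $\|x'-\bar x\|\lesssim t$ and $|\bar V'-c_1|\lesssim t^2$.

Next apply (4) for $\theta'$ at $(x,u-\bar u)$ and use (15). We get

$$F(x,u)\ge\bar V+\langle\lambda',u\rangle+\langle\bar\lambda-\lambda',\bar u\rangle-N^Ct^2-2Lt\|x-\bar x\|-\tfrac\ell2\|x-x'\|^2.$$

The last two terms together are at least $-\ell\|x-\bar x\|^2-N^Ct^2$. Thus $\lambda'\in M(E)$ for some $E\lesssim t^2+t\|\lambda'-\bar\lambda\|$. Since $\bar\lambda\in M(0)$, (10) yields

$$\|\lambda'-\bar\lambda\|\lesssim t+\sqrt{t\|\lambda'-\bar\lambda\|}.$$

So $\|\lambda'-\bar\lambda\|\lesssim t$. Enlarging $Q$ completes the proof. ∎

**Remark 8.** The additive error can be exchanged for a logarithm by applying Theorem 7 with $N,2N,4N,\dots$. With probability at least $1-2/N$, the multiplier is unique, and the left side of (14) is at most $(N+\log_2(1/t))^C\,t$ whenever $t=\|\theta'-\theta\|\in(0,1]$.

## 3. The $\mathcal{VU}$-Decomposition for Conic Programs

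### 3.1. The Exact Penalty Function

We turn to (2), with $G=(G_0,G_1):\mathbb R^n\to\mathbb R^m$.

**Assumption 2.** For some $L\ge1$, the function $h_0$ is convex and $L$-Lipschitz. The closed convex cone $\mathcal K$ contains the unit ball around a point $e$ with $\|e\|\le L$. The map $G$ is $C^2$, and $\|G(0)\|$, $\|DG(0)\|$ and all $\|D^2G(x)\|$ are at most $L$. Finally, $\psi(G_1(x))\ge\|x\|^2-L$ for all $x$, where

$$\psi(y)=\min\{\tau\ge0:\tau e-y\in\mathcal K\}.$$

The last condition can be met by including a ball constraint. The function $\psi$ is convex and $1$-Lipschitz, and it vanishes exactly on $-\mathcal K$.

With $\Phi=(\Phi_0,\Phi_1)$ as in (3) and $N$ as before, the perturbed program is

$$\min\ f(x):=\langle v,x\rangle+h_0(\Phi_0(x))\quad\text{s.t.}\quad\Phi_1(x)\in-\mathcal K. \tag{16}$$

Its penalty function is

$$F_\rho(x)=f(x)+\rho\,\psi(\Phi_1(x)). \tag{17}$$

This is the function $F$ of Section 2 for $h(y)=h_0(y_0)+\rho\psi(y_1)$. For $\rho\ge L^2+1$, Assumption 1 holds with $3L\rho$ in place of $L$, because

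$$h(G(x))-h(G(0))\ge-L^2(\|x\|^2+\tfrac12)+\rho(\|x\|^2-2L).$$

The next lemma quantifies Clarke's observation that almost every right-hand side gives a calm program [15].

**Lemma 9.** *Under Assumption 2 there is $\rho=N^C\ge L^2+1$ such that, with probability at least $1-1/(4N)$, either (16) is infeasible or (16) and $F_\rho$ have the same minimizers and optimal value.*

*Proof.* Let $p(\tau)=\inf\{f(x):\Phi_1(x)\in\tau e-\mathcal K\}$, a nonincreasing function of $\tau$. If $p(0)<\infty$ and

$$p(\tau)\ge p(0)-\rho\tau/2\quad\text{for all }\tau>0, \tag{18}$$

then $F_\rho\ge p(0)+\frac\rho2\psi\circ\Phi_1$, and the penalty is exact.

Suppose that $\|\theta\|\le R$ and $\tau\ge0$. By Assumption 2, the points feasible for $p(\tau)$ satisfy $\|x\|^2\lesssim1+\tau$. So there is $P=N^C$ such that $|p(\tau)-f(0)|\le P(1+\tau)$ whenever $p(\tau)$ is finite. If $\rho\ge6P$, then (18) can fail only for $\tau<1$.

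Now let $b$ move along a line with direction $(0,-e)$. This translates the argument of $p$ and leaves $f$ unchanged. Each feasible parameter of norm at most $R$ that violates (18) is the left endpoint of an interval, of some length $\tau<1$, on which $p$ drops by more than $\rho\tau/2$.

By monotonicity, disjoint intervals of this kind have total drop at most $4P$, and hence total length at most $8P/\rho$. Vitali's covering lemma shows that the violating parameters occupy length $\lesssim1/\rho$ on the line. They therefore have probability $\lesssim1/\rho$. Choose $\rho=N^C$ so that this is at most $1/(8N)$, and add $\mathbb P(\|\theta\|>R)\le1/(8N)$. ∎

**Theorem 10.** *Suppose that Assumption 2 holds. There are $\rho,Q\le N^C$ such that, with probability at least $1-1/N$, either (16) is infeasible, or it has a unique global solution $\bar x$, this point minimizes $F_\rho$, and the conclusions of Theorem 7 hold for $F_\rho$.*

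*Proof.* Combine Lemma 9 with Theorem 7, applied with a fixed power $N'\ge\max\{3L\rho,2N\}$ of $N$ in place of $N$. ∎

### 3.2. Symmetric Cones

Let $G_k$ take values in a Euclidean Jordan algebra $\mathcal J_k$, for $k=0,1$. Each algebra carries the trace inner product, has unit $e$ and has cone of squares $\mathcal K_k$. The perturbation is Gaussian in orthonormal coordinates.

Take $h_0=\lambda_{\max}$ and $\mathcal K=\mathcal K_1$, so that $\psi=\max\{0,\lambda_{\max}\}$. This covers smooth, finite max and maximum eigenvalue objectives, with any combination of scalar, second-order cone and semidefinite constraints.

We use the following standard facts [16–18].

* Two orthogonal elements of the cone have a common Jordan frame.
* For $z$ in the cone, the elements of the cone orthogonal to $z$ span the Peirce subalgebra $\{y:c\circ y=y\}$, where $c$ is the spectral idempotent of $z$ for the eigenvalue $0$.
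* The ordered eigenvalues are $1$-Lipschitz.
* The function $\log\operatorname{tr}\exp y$ is convex and smooth, with gradient $\exp y/\operatorname{tr}\exp y$.

At a feasible point $\bar x$, define the slacks

$$z_0=\lambda_{\max}(\Phi_0(\bar x))e-\Phi_0(\bar x),\qquad z_1=-\Phi_1(\bar x),$$

and the spaces

$$\mathcal N_k=\operatorname{span}\{w\in\mathcal K_k:\langle w,z_k\rangle=0\},\qquad \mathcal Y=\{y\in\mathcal N_0\times\mathcal N_1:\operatorname{tr}y_0=0\}.$$

As in [1, 2], $\mathcal V$ is the subspace parallel to $\partial F_\rho(\bar x)$, and $\mathcal U=\mathcal V^\perp$.

**Theorem 11.** *In this setting, suppose that Assumption 2 holds. There are $\rho\le N^C$ and $\gamma\ge N^{-C}$ such that, with probability at least $1-1/N$, either (16) is infeasible, or it has a unique global solution $\bar x$, with a unique Lagrange multiplier $\bar\lambda=(\bar\lambda_0,\bar\lambda_1)$, and the following hold:*

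*(i) (quadratic growth) $F_\rho(x)\ge F_\rho(\bar x)+\gamma\|x-\bar x\|^2$ for all $x$;*

*(ii) (strict complementarity) all eigenvalues of $\bar\lambda_0+z_0$ and $\bar\lambda_1+z_1$ are at least $\gamma$, and $\operatorname{tr}\bar\lambda_1\le\rho-\gamma$;*

*(iii) (nondegeneracy) $\|D\Phi(\bar x)^*y\|\ge\gamma\|y\|$ for all $y\in\mathcal Y$;*

*(iv) $\mathcal V=D\Phi(\bar x)^*\mathcal Y$, and $\partial F_\rho(\bar x)\supset\{g\in\mathcal V:\|g\|\le\gamma\}$.*

*Proof.* Take $\rho$ from Lemma 9. Apply Section 2 to $F=F_\rho$, with $3L\rho$ in place of $L$ and a fixed power $N'\ge\max\{3L\rho,8N^2\}$ of $N$ in place of $N$. In this proof, $\mathcal H,\mu,\ell,\eta$ and $\lesssim$ refer to these values.

We also take $N'$ above a sufficiently large absolute constant. Then $\eta=2^{-N'}$ is smaller than each of the finitely many negative powers of $N'$ required below.

*Step 1: multipliers.* Let $\mathcal J=\mathcal J_0\times(\mathcal J_1\times\mathbb R)$, an algebra of rank $\nu\le2N$ with two blocks. Put $\hat y=(y_0,(y_1,0))$ and $(\rho_0,\rho_1)=(1,\rho)$, and let $\pi$ delete the last scalar coordinate. Define

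$$\Delta=\{\Lambda\succeq0:\operatorname{tr}\Lambda_k=\rho_k,\ k=0,1\},\qquad Z(y)_k=\lambda_{\max}(\hat y_k)e-\hat y_k.$$

Then $h(y)=\max_{\Lambda\in\Delta}\langle\pi\Lambda,y\rangle$, and $h(y)-\langle\pi\Lambda,y\rangle=\langle\Lambda,Z(y)\rangle$ for $\Lambda\in\Delta$.

Let $\theta\in\mathcal H$ and $\bar Z=Z(\Phi(\bar x))$. For $\Lambda\in\Delta$ put $g=v+D\Phi(\bar x)^*\pi\Lambda$. Taylor's formula gives

$$F(x,u)\ge F(\bar x)-\langle\Lambda,\bar Z\rangle+\langle g,x-\bar x\rangle+\langle\pi\Lambda,u\rangle-\tfrac\ell2\|x-\bar x\|^2. \tag{19}$$

This inequality does not use the optimality of $\bar x$. The multipliers correspond to those $\Lambda\in\Delta$ for which $\langle\Lambda,\bar Z\rangle=0$ and $g=0$, and we call these $\Lambda$ multipliers as well.

The trace condition determines the deleted coordinate. So (10) gives

$$\|\Lambda-\Lambda^\circ\|\lesssim\sqrt E+\eta\quad\text{if }\Lambda,\Lambda^\circ\in\Delta\text{ and }\pi\Lambda,\pi\Lambda^\circ\in M(E). \tag{20}$$

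*Step 2: a change of the linear term.* For $\epsilon>0$ define

$$H(y)=\sum_k\rho_k\,\epsilon\log\operatorname{tr}\exp(\hat y_k/\epsilon),\qquad S_k=\rho_k\frac{\exp(-\bar Z_k/\epsilon)}{\operatorname{tr}\exp(-\bar Z_k/\epsilon)}.$$

Then $0\le H-h\lesssim\epsilon$, $S\in\Delta$, $\nabla H(\Phi(\bar x))=\pi S$ and $\langle S,\bar Z\rangle\lesssim\epsilon$. The function $\Psi=H\circ\Phi$ satisfies $\nabla^2\Psi\succeq-\ell I$, whatever $\epsilon$ is.

For $0<\tau\le\mu/(2\ell)$, define $T$ on $\mathcal H$ by keeping $(A,b)$ and replacing $v$ with

$$v'=(1-\tau)v-\tau\nabla\Psi(\bar x).$$

Its displacement is $\lesssim\tau$. We have

$$F'+\tau(H-h)\circ\Phi=(1-\tau)F+\tau\bigl(\Psi-\langle\nabla\Psi(\bar x),\cdot\rangle\bigr). \tag{21}$$

By (5), $\bar x$ is the unique minimizer of the right side. The left side depends only on $\theta'=T\theta$. So $\theta'$ determines $\bar x$ and then $v$, and $T$ is injective.

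For fixed $(A,b)$, the value $\bar V$ is a concave function of $v$. On $\mathcal H$, inequality (5) shows that its gradient $\bar x$ is Lipschitz in $v$, and that

$$\bar V(v+p)\ge\bar V(v)+\langle\bar x,p\rangle-\|p\|^2/(4\mu).$$

By Alexandrov's theorem, the derivative of $\bar x$ at almost every such $v$ is $-B$, where $B$ is symmetric and $0\preceq B\preceq I/(2\mu)$. The Jacobian of $T$ in $v$ is therefore

$$\det\bigl((1-\tau)I+\tau B^{1/2}\nabla^2\Psi(\bar x)B^{1/2}\bigr)\ge\Bigl(1-\tau-\frac{\tau\ell}{2\mu}\Bigr)^n.$$

By the area formula [19] and Lemma 1, we can fix $\tau=(N')^{-C}$, independently of $\epsilon$, so that

$$\mathbb P(T(\mathcal S))\ge\mathbb P(\mathcal S)-1/N'\quad\text{for all Borel }\mathcal S\subset\mathcal H. \tag{22}$$

*Step 3: counting eigenvalues.* Put $\kappa=\tau/(9\nu)$. For $\theta\in\mathcal H$, let $n_Z(\theta)$ be the number of eigenvalues of $\bar Z$ that are at most $\epsilon$. Let $n_\Lambda(\theta)$ be the largest number of eigenvalues at least $2\kappa$ possessed by a multiplier. Complementarity gives $n_\Lambda\le n_Z$.

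Suppose that $\theta$ and $\theta'=T\theta$ both lie in $\mathcal H$. Take a multiplier $\Lambda$ for $\theta$, and put $\Lambda^\circ=(1-\tau)\Lambda+\tau S$. In a common Jordan frame of $\Lambda$ and $\bar Z$, the eigenvalue of $S$ is at least $1/(3\nu)$ wherever that of $\bar Z$ is at most $\epsilon$. Thus at least $n_Z(\theta)$ eigenvalues of $\Lambda^\circ$ are at least $3\kappa$.

By construction, $v'+D\Phi(\bar x)^*\pi\Lambda^\circ=0$ and $\langle\Lambda^\circ,\bar Z\rangle\lesssim\epsilon$. Since $\bar x$ minimizes (21), we have $F'(\bar x)-\bar V'\lesssim\epsilon$, and hence $\|\bar x-\bar x'\|^2\lesssim\epsilon$. Inequality (19) for $F'$, taken at the point $\bar x$, now shows that $\pi\Lambda^\circ\in M'(E)$ for some $E\lesssim\epsilon$.

By (20), we can fix $\epsilon=(N')^{-C}$ so that every multiplier for $\theta'$ lies within $\kappa$ of $\Lambda^\circ$. Consequently $n_\Lambda(\theta')\ge n_Z(\theta)$. Applying (22) and $\mathbb P(\mathcal H)\ge1-1/N'$, we find, for $1\le j\le\nu$,

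$$\mathbb P(\mathcal H,\ n_Z\ge j)\le\mathbb P(\mathcal H,\ n_\Lambda\ge j)+2/N'.$$

Since $n_\Lambda\le n_Z$, summation over $j$ gives

$$\mathbb P(\mathcal H,\ n_\Lambda<n_Z)\le2\nu/N'\le1/(2N).$$

So, with probability at least $1-1/N$, we have $\theta\in\mathcal H$, $n_\Lambda=n_Z$, and the conclusion of Lemma 9.

*Step 4: the margins.* Assume this event, and suppose that (16) is feasible. Then $\bar x$ is its unique solution, (i) holds, and $\bar Z=(z_0,(z_1,0))$.

Choose a multiplier $\bar\Lambda$ attaining $n_\Lambda$. Because $n_\Lambda=n_Z$, at each position of a common frame one of two things happens:

* $\bar\Lambda$ has eigenvalue at least $2\kappa$ and $\bar Z$ has eigenvalue $0$;
* $\bar\Lambda$ has eigenvalue $0$ and $\bar Z$ has eigenvalue greater than $\epsilon$.

This proves (ii) for $\bar\lambda=\pi\bar\Lambda$. The bound on the trace comes from the last scalar coordinate.

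Let $0\ne y\in\mathcal Y$ and $Y=(y_0,(y_1,-\operatorname{tr}y_1))$, scaled so that $\|Y\|=2\kappa$. Both $Y$ and $\bar\Lambda$ lie in the Peirce subalgebra of the zero eigenvalue of $\bar Z$. In that subalgebra, all eigenvalues of $\bar\Lambda$ are at least $2\kappa$. Therefore

$$\bar\Lambda+Y\in\Delta,\qquad\langle\bar\Lambda+Y,\bar Z\rangle=0. \tag{23}$$

With $s=\|D\Phi(\bar x)^*y\|$, inequality (19) gives $\bar\lambda+y\in M(s^2)$. By (20), $2\kappa\lesssim s+\eta$. The choice of $N'$ allows us to absorb $\eta$, so $\|y\|\le2\kappa\lesssim s$. This proves (iii).

The difference of two Lagrange multipliers lies in $\mathcal Y\cap\ker D\Phi(\bar x)^*$, so the multiplier is unique. Finally,

$$\partial F_\rho(\bar x)=D\Phi(\bar x)^*\bigl(\partial h(\Phi(\bar x))-\bar\lambda\bigr).$$

The set in parentheses is contained in $\mathcal Y$. By (23), it contains the ball of radius $2\kappa/\sqrt{m+1}$ in $\mathcal Y$. Together with (iii), this gives (iv) after decreasing $\gamma$. ∎

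**Remark 12.** For a finite max objective and scalar constraints, (17) is the penalty function of [1]. Item (iii) is then a quantitative form of [1, Assumption 1], and (iv) is the relative interior condition. Evaluating (i) along the primal track shows that the $\mathcal U$-Hessian is at least $2\gamma I$. These are the regularity hypotheses of [1, Theorem 11].

## 4. Algorithm and Convergence Analysis

A general $h$ need not have a primal track, but Theorem 7 still has an algorithmic consequence. Following Rockafellar [20], define the augmented Lagrangian

$$\mathcal L_c(x,\lambda)=\min_u\Bigl\{F(x,u)-\langle\lambda,u\rangle+\frac c2\|u\|^2\Bigr\}. \tag{24}$$

The inner problem is a proximal step for $h$, and $\mathcal L_c$ is continuously differentiable in $x$. The classical method of multipliers takes the following form.

**Algorithm 13.**

*Step 0 (initialization).* Choose $c>0$. Set $\lambda^0=0$ and $k=0$.

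*Step 1 (primal step).* Find a global minimizer $x^{k+1}$ of $\mathcal L_c(\cdot,\lambda^k)$. Let $u^{k+1}$ be the corresponding minimizer in (24).

*Step 2 (dual step).* Set $\lambda^{k+1}=\lambda^k-cu^{k+1}$, increase $k$ by one, and repeat from Step 1.

**Theorem 14.** *Suppose that the conclusions of Theorem 7 hold, and let $c\ge32Q$. Then*

$$\bar V-Q\eta^2\le\min_x\mathcal L_c(x,\bar\lambda)\le\bar V,$$

*and for all $k\ge0$,*

$$\max\{\|\lambda^k-\bar\lambda\|,\ \|x^{k+1}-\bar x\|\}\le2^{-k}\|\bar\lambda\|+c\eta.$$

*Proof.* The lower bound on the dual value follows from (13), and the upper bound from the choice $(x,u)=(\bar x,0)$.

Put $\widetilde V(u)=V(u)-\bar V-\langle\bar\lambda,u\rangle$ and $\delta_k=\lambda^k-\bar\lambda$. By (13), $|\widetilde V(u)|\le Q(\|u\|^2+\eta^2)$. The point $u^{k+1}=(\delta_k-\delta_{k+1})/c$ minimizes $\widetilde V(u)+\frac c2\|u-\delta_k/c\|^2$. Comparison with $u=\delta_k/c$ gives

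$$\frac{\|\delta_{k+1}\|^2}{2c}\le\frac Q{c^2}\bigl(3\|\delta_k\|^2+2\|\delta_{k+1}\|^2\bigr)+2Q\eta^2.$$

As $c\ge32Q$, it follows that $\|\delta_{k+1}\|\le\frac12\|\delta_k\|+\frac12c\eta$. This proves the bound on $\lambda^k$.

Since $x^{k+1}$ minimizes $F(\cdot,u^{k+1})$, (13) gives $\|x^{k+1}-\bar x\|\le\sqrt2\,Q(\|u^{k+1}\|+\eta)$. Moreover $\|u^{k+1}\|\le2^{1-k}\|\bar\lambda\|/c+2\eta$. These two estimates give the bound on $x^{k+1}$. ∎

Thus $N$ smooth unconstrained minimizations, with one fixed polynomial parameter, determine the primal-dual solution to accuracy $N^C2^{-N}$. By Theorem 10 the same holds, with high probability, for the conic program (16) whenever it is feasible. Step 1 remains a nonconvex global minimization.

## 5. An Illustrative Example

Take the second-order cone program of [1, Section 4], with an arbitrary symmetric matrix $D$ and an added ball constraint:

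$$\min\ \tfrac12x^TDx\quad\text{s.t.}\quad x^j\in\mathcal K^{n_j}\ (j=1,\dots,p),\qquad\|x\|^2\le1. \tag{25}$$

Here $\mathcal K^{n_j}=\{(y_0,\tilde y):y_0\ge\|\tilde y\|\}$ and $n_j\ge2$.

If $x^TDx>0$ at all nonzero feasible points, the solution is the origin. Both the slack and the multiplier then vanish in every cone block, so strict complementarity fails. The squared constraints used in [1] have zero gradients at the origin, so the linear independence assumption of that paper fails as well.

Theorem 11 applies nevertheless, with

$$G_0(x)=\tfrac12x^TDx,\qquad G_1(x)=(-x^1,\dots,-x^p,\|x\|^2-1),\qquad L=\|D\|+n+2.$$

The eigenvalues of $(y_0,\tilde y)$ are $y_0\pm\|\tilde y\|$. Hence, with probability at least $1-1/N$, either the perturbed program is infeasible, or the slack $z^j$ and the multiplier $\lambda^j$ of each cone block are in exactly one of the following positions.

| Slack $z^j$ | Multiplier $\lambda^j$ | Contribution to $\dim\mathcal V$ |
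|---|---|---|
| $z^j=0$ | $\lambda^j_0-\lVert\tilde\lambda^j\rVert\ge\gamma$ | $n_j$ |
| on the boundary, $z^j_0\ge\gamma/2$ | on the boundary, $\lambda^j_0\ge\gamma/2$ | $1$ |
| $z^j_0-\lVert\tilde z^j\rVert\ge\gamma$ | $\lambda^j=0$ | $0$ |

The ball constraint contributes one more dimension when it is active. The margin $\gamma$ is inverse polynomial in $n$, $\|D\|$, $1/\sigma$ and the reciprocal of the failure probability. This holds for any number of cones and any number of negative eigenvalues of $D$.
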